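\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Di}{\lozenge}
\newcommand{\Metr}{\mathrm{Metr}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\LCS}{\mathrm{S4UC}_{<1}}
\newcommand{\mR}{\mathbb{R}}

\title{On Distance Coordinates for Modal Logics\\ of Connected Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harding and Shapirovsky axiomatized the connected metric spaces, and the connected compact ones, in the language with closure, the universal modality, and one strict distance modality. We give a short proof of their theorem. A consistent formula is satisfied on a polyhedron with the maximum metric, which is read off the canonical model by assigning a coordinate to each subformula. The same idea proves their theorem on $a$-connected spaces and the finite model property of both logics. It also axiomatizes the connected (not necessarily compact) metric spaces with several strict distance modalities, for certain sets of parameters, including the positive integers and the positive rationals.
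\end{abstract}

\section{Introduction}

A subset $Y$ of a metric space has a closure $\Di Y$ and, for every $r>0$, an open neighbourhood $\Di_rY=\{x\mid d(x,Y)<r\}$. Together with the universal modality $\exists$, these operations interpret a modal language. Languages of this kind were studied in \cite{KSSWZ,WZ,KWZ,Kutz}; in particular, the logic of all metric spaces with closure and distance operators was axiomatized in \cite{WZ}.

We are concerned with the effect of connectedness. In the absence of distance modalities, Shehtman \cite{Sh} showed that it contributes exactly one axiom,
\[
\exists p\wedge\exists\neg p\to\exists(\Di p\wedge\Di\neg p).
\]
The corresponding question with distance modalities was raised in \cite{WZ,KWZ}. Recently, Harding and Shapirovsky \cite{HS} obtained two results.
\begin{itemize}
\item In the language without closure, they axiomatized the \emph{$a$-connected} spaces, in which any two points are linked by finitely many steps shorter than $a$.
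\item In the language with closure and one distance modality, they showed that Shehtman's axiom still suffices, both for connected and for connected compact metric spaces.
\end{itemize}

Our main purpose is to give a simpler proof of the second result. The proof in \cite{HS}, which is the only one we know of, begins with a filtration whose relations are repaired by successive closure operations. The resulting frame is unravelled into a quasipark by a lemma of \cite{Sh}. The quasipark is then realized on a space of disks and handles by the McKinsey--Tarski theorem \cite{MT}, and finally the metric of that space is changed by adding shortcuts.

None of these steps is needed. For each subformula $\psi$, a maximal consistent set says whether the distance to $\psi$ is zero, strictly between $0$ and $1$, or at least $1$. These answers name a face of a cube. We join the centres of the faces that occur by simplices, multiply by an interval, and keep the maximum metric of the ambient space. The only results we quote are the basic properties of canonical models.

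The ingredients have familiar sources. Using distances as coordinates is the idea of the Fr\'echet embedding \cite{Fr}. The simplices form Alexandrov's nerve of a poset, which was applied to intuitionistic logic in \cite[Section~5]{BMMP}. Representing indistinguishable worlds by disjoint dense sets is a standard device of topological semantics, and the connectedness axiom is used as in \cite{Sh,HS}. What we add is the placement of the nerve in the cube of distance coordinates, where it already has the required metric.

Section~\ref{sec:logics} contains the definitions and the facts about canonical models. Section~\ref{sec:graph} treats $a$-connected spaces. The main proof is in Section~\ref{sec:conn}, which depends only on Section~\ref{sec:logics}. In Section~\ref{sec:many} we turn to connected spaces with several distance modalities, a case left open in \cite{HS}, and settle it for a class of parameter sets that includes the positive integers and the positive rationals.

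\section{Logics and models}\label{sec:logics}

\subsection{Language and semantics}

Fix a set $A$ of positive reals, called \emph{parameters}. The \emph{$A$-formulas} are built from countably many variables by the Boolean connectives and the modalities $\exists$ and $\Di_r$, $r\in A$. The \emph{$(A,\Di)$-formulas} may also contain $\Di$. The duals of $\exists$ and $\Di_r$ are $\forall$ and $\Box_r$.

In a non-empty metric space, variables denote arbitrary subsets. If $\psi$ denotes $Y$, then $\Di\psi$ denotes the closure of $Y$, and $\Di_r\psi$ denotes the set of points at distance less than $r$ from some point of $Y$. The formula $\exists\psi$ is true everywhere if $Y\ne\varnothing$, and nowhere otherwise. The \emph{$A$-logic}, or \emph{$(A,\Di)$-logic}, of a class of spaces consists of the formulas of that language which are valid in the class.

Subsets of $\mR^n$ will always carry the maximum metric $d(x,y)=\max_i|x_i-y_i|$.

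\subsection{Axioms}

We use the systems of \cite{HS}. For a tuple $\vec r=(r_1,\dots,r_m)$ of parameters, put $\Di_{\vec r}\psi=\Di_{r_1}\cdots\Di_{r_m}\psi$ and ${\oplus}\vec r=r_1+\dots+r_m$. The empty tuple is allowed, and gives $\psi$ and $0$.

\begin{definition}
$\Metr(A)$ is the normal logic with the following axioms, for $r\in A$:
\begin{gather*}
p\to\exists p,\qquad \exists\exists p\to\exists p,\qquad p\to\forall\exists p,\qquad \Di_rp\to\exists p,\\
p\to\Box_r\Di_rp,\qquad \Di_{\vec r}\,p\to\Di_rp\quad\text{whenever }{\oplus}\vec r\le r.
\end{gather*}
The normal logic $\Metr(A,\Di)$ has, in addition, the axioms
\[
p\to\Di p,\qquad \Di\Di p\to\Di p,\qquad \Di p\to\exists p,\qquad \Di_r\Di p\to\Di_rp.
\]
The \emph{connectedness axioms} are
\[
\Con_a:\ \ \exists p\wedge\exists\neg p\to\exists(p\wedge\Di_a\neg p),\qquad
\Con_\Di:\ \ \exists p\wedge\exists\neg p\to\exists(\Di p\wedge\Di\neg p).
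\]
\end{definition}

All axioms of $\Metr(A,\Di)$ are valid in metric spaces; for the last one, note that an open ball meeting the closure of a set meets the set. A counterexample to $\Con_\Di$ is a partition into two non-empty closed sets, and a counterexample to $\Con_a$ is a partition into two non-empty sets at distance at least $a$. This gives soundness in all the theorems below.

The empty tuple yields the axiom $p\to\Di_rp$. Substituting $\Di p$ for $p$ and applying $\Di_r\Di p\to\Di_rp$, we see that $\Metr(A,\Di)$ contains $\Di p\to\Di_rp$.

\subsection{The canonical model}\label{sub:canon}

Let $L$ be a normal extension of $\Metr(A)$ or of $\Metr(A,\Di)$. Let $\varphi$ be an $L$-consistent formula, and let $\Gamma$ be the set of its subformulas.

For maximal $L$-consistent sets $w,v$, write $wR_rv$ if $\Di_r\psi\in w$ for all $\psi\in v$. Define $R$ and $R_\exists$ from $\Di$ and $\exists$ in the same way. By the axioms, $R_\exists$ is an equivalence containing the other relations. Let $W$ be the $R_\exists$-class of some maximal consistent set containing $\varphi$. The following facts are standard \cite[Sections~4.2 and~4.3]{BRV}.
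\begin{enumerate}
\item[(C1)] For $w\in W$ and any formula $\psi$, we have $\exists\psi\in w$ iff some $v\in W$ contains $\psi$. We have $\Di_r\psi\in w$ iff some $v\in W$ with $wR_rv$ contains $\psi$, and likewise for $\Di$ and $R$.
\item[(C2)] Each $R_r$ is symmetric.
\end{enumerate}
When $\Di$ is in the language, we also have the counterpart of the fact that $\Di_rY$ is open.
\begin{enumerate}
\item[(C3)] If $wRv$ and $\Di_r\psi\in w$, then $\Di_r\psi\in v$.
\end{enumerate}
Indeed, by (C1) and (C2) there is $u$ with $\psi\in u$ and $uR_rw$. For every $\chi\in v$ we have $\Di_r\Di\chi\in u$, and hence $\Di_r\chi\in u$. Thus $uR_rv$, so $vR_ru$ and $\Di_r\psi\in v$.

Call a map $c$ on $W$ \emph{definable} if there is a finite set $\Delta$ of formulas such that $c(w)$ depends only on $w\cap\Delta$. Its range $c[W]$ is then finite. The next argument is that of \cite{Sh} and \cite[Lemma~3.10]{HS}.

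\begin{lemma}\label{lem:graph}
Let $c$ be definable. If $\Con_\Di\in L$, then the undirected graph on $c[W]$ that joins $c(w)$ to $c(v)$ whenever $wRv$ is connected. If $\Con_a\in L$, the same holds with $R_a$ in place of $R$.
\end{lemma}
\begin{proof}
Suppose that $U\ne c[W]$ is a component. Some Boolean combination $\gamma$ of formulas in $\Delta$ satisfies $\gamma\in w\iff c(w)\in U$ for all $w\in W$. By (C1), the members of $W$ contain $\exists\gamma\wedge\exists\neg\gamma$. Now $\Con_\Di$ gives $w,v,v'\in W$ with $wRv$, $wRv'$, $\gamma\in v$ and $\gamma\notin v'$, while $\Con_a$ gives $wR_av$ with $\gamma\in w$ and $\gamma\notin v$. In both cases a path leaves $U$, a contradiction.
\end{proof}

In each of the next three sections, $\varphi$ is a formula consistent with the logic under discussion, and $\Gamma$ and $W$ are as above.

\section{The logic of $a$-connected spaces}\label{sec:graph}

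\begin{theorem}[{\cite[Theorem~4.1]{HS}}]\label{thm:graph}
For any set $A$ of parameters and any $a\in A$, the $a$-connected metric spaces and the finite $a$-connected metric spaces both have the $A$-logic $\Metr(A)+\Con_a$.
\end{theorem}

\begin{proof}
Let $B$ consist of $a$ and the parameters in $\varphi$, and let $N=\max B$. All tuples in this proof are over $B$. Only finitely many of them have their sum below a given bound, so for each $r\in B$ there is a least sum exceeding $r$. Hence, for $\lambda\in(0,1)$ close enough to $1$,
\begin{equation}\label{eq:lambda}
\lambda\cdot{\oplus}\vec r<r\iff{\oplus}\vec r\le r\qquad\text{for all $\vec r$ and all $r\in B$.}
\end{equation}
Define $c:W\to\mR^\Gamma$ by
\[
c_\psi(w)=\min\bigl(\{N\}\cup\{\lambda\cdot{\oplus}\vec r\mid\Di_{\vec r}\psi\in w\}\bigr).
\]
Only finitely many tuples matter here, so $c$ is definable. For $\psi\in\Gamma$ and $r\in B$ we have:
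\begin{enumerate}[(i)]
\item $c_\psi(w)=0$ iff $\psi\in w$;
\item if $c_\psi(w)<r$, then $\Di_r\psi\in w$;
\item if $wR_rv$, then $d(c(w),c(v))\le\lambda r<r$.
\end{enumerate}
The first is clear. The second follows from \eqref{eq:lambda} and the axiom $\Di_{\vec r}\,p\to\Di_rp$. For the third, $\Di_{\vec r}\psi\in v$ implies $\Di_r\Di_{\vec r}\psi\in w$, so $c_\psi(w)\le c_\psi(v)+\lambda r$; by (C2), $w$ and $v$ can be exchanged.

The finite space $X=c[W]$ is $a$-connected by (iii) and Lemma~\ref{lem:graph}. Make a variable $p\in\Gamma$ true at $x\in X$ iff $x_p=0$. We show by induction on $\psi\in\Gamma$ that $c(w)\vDash\psi$ iff $\psi\in w$. Variables are covered by (i), the Boolean cases are trivial, and $\exists$ is covered by (C1). If $\Di_r\psi\in w$, take $v$ with $wR_rv$ and $\psi\in v$; then $c(w)\vDash\Di_r\psi$ by (iii). Conversely, let $d(c(w),c(v))<r$ and $c(v)\vDash\psi$. Then $\psi\in v$, so $c_\psi(v)=0$ and $c_\psi(w)<r$, and (ii) applies. Thus $\varphi$ is satisfiable in $X$.
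\end{proof}

Since $X$ is finite, this also proves the finite model property of $\Metr(A)+\Con_a$.

\section{The logic of connected spaces}\label{sec:conn}

Now the language has $\Di$, $\exists$ and one distance modality. After rescaling, its parameter is $1$. The logic in question is
\[
\LCS=\Metr(\{1\},\Di)+\Con_\Di .
\]
We map $W$ into the cube $[0,1]^\Gamma$, span a polyhedron on the image, and label points by members of $W$.

\subsection{Coordinates}

Recall that $\Di\psi\to\Di_1\psi$ is a theorem. For $w\in W$ and $\psi\in\Gamma$, put
\[
c_\psi(w)=
\begin{cases}
0&\text{if }\Di\psi\in w,\\
1&\text{if }\Di_1\psi\notin w,\\
\frac12&\text{otherwise.}
\end{cases}
\]
This gives a definable map $c:W\to\{0,\frac12,1\}^\Gamma$. Let $P=c[W]$. For $q,q'\in P$, write $q\preceq q'$ if $q_\psi=q'_\psi$ whenever $q'_\psi\in\{0,1\}$. The points of $P$ are centres of faces of the cube, and the partial order $\preceq$ is the inclusion of these faces.

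\begin{lemma}\label{lem:coord}
Let $w,v\in W$.
\begin{enumerate}[(i)]
\item If $wRv$, then $c(w)\preceq c(v)$.
\item If $wR_1v$, then $\{c_\psi(w),c_\psi(v)\}\ne\{0,1\}$ for all $\psi\in\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\Di\psi\in v$, then $\Di\Di\psi\in w$, so $\Di\psi\in w$. If $\Di_1\psi\notin v$, then $\Di_1\psi\notin w$ by (C3).

(ii) If $\Di\psi\in v$, then $\Di_1\Di\psi\in w$, so $\Di_1\psi\in w$. By (C2), the same holds with $w$ and $v$ exchanged.
\end{proof}

\subsection{A connected space for $\varphi$}

Let $K\subseteq[0,1]^\Gamma$ be the union of the convex hulls of the non-empty chains of $(P,\preceq)$.

\begin{lemma}\label{lem:K}
$K$ is compact and connected.
\end{lemma}
\begin{proof}
$K$ is a finite union of compact convex sets, each meeting $P$. If $wRv$, then $K$ contains the segment from $c(w)$ to $c(v)$ by Lemma~\ref{lem:coord}(i). By Lemma~\ref{lem:graph}, these segments link all points of $P$.
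\end{proof}

For $x\in[0,1]^\Gamma$, obtain $\hat x$ from $x$ by replacing every coordinate in $(0,1)$ with $\frac12$.

\begin{lemma}\label{lem:hat}
Let $x\in K$. Then $\hat x\in P$. If $\hat x\preceq q\in P$, then $x$ is in the closure of $\{y\in K\mid\hat y=q\}$.
\end{lemma}
\begin{proof}
Write $x$ as a convex combination, with positive weights, of a chain $C\subseteq P$. Let $m$ be the greatest element of $C$. If $m_\psi\in\{0,1\}$, then all members of $C$ have this $\psi$-coordinate, and so does $x$. If $m_\psi=\frac12$, then $0<x_\psi<1$, because $m$ has positive weight. Hence $\hat x=m$.

If $m\preceq q$, then $C\cup\{q\}$ is a chain with greatest element $q$. For $0<\varepsilon<1$, the point $y=(1-\varepsilon)x+\varepsilon q$ is a combination of this chain with positive weights, so $y\in K$ and $\hat y=q$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Labelling the points}\label{sub:label}

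Different members of $W$ may have the same coordinates, and we make room for them with one more dimension. Put
\[
I=[0,\tfrac12],\qquad X=K\times I.
\]
The cosets of $\mathbb Q$ split $I$ into continuum many dense sets, and $|W|\le2^{\aleph_0}$ because the language is countable. So for each $q\in P$ there is a map $\tau_q:I\to c^{-1}(q)$ that takes every value in $c^{-1}(q)$ on a dense set. Define $f:X\to W$ by
\[
f(x,t)=\tau_{\hat x}(t),\qquad\text{so that}\qquad c(f(x,t))=\hat x.
\]

\begin{lemma}\label{lem:label}
The map $f$ is onto. For $z=(x,t)\in X$, $v\in W$ and $\psi\in\Gamma$ we have:
\begin{enumerate}[(i)]
\item $x_\psi=0$ iff $\Di\psi\in f(z)$, and $x_\psi<1$ iff $\Di_1\psi\in f(z)$;
\item if $f(z)Rv$, then $z$ is in the closure of $f^{-1}(v)$;
\item if $f(z)R_1v$, then $d(z,z')<1$ for some $z'\in f^{-1}(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=c(v)$. Then
\[
f^{-1}(v)=\{y\in K\mid\hat y=q\}\times\tau_q^{-1}(v).
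\]
The first factor contains $q$ and the second is dense in $I$. In particular, $f$ is onto. Item (i) restates $c(f(z))=\hat x$. In (ii), we have $\hat x\preceq q$ by Lemma~\ref{lem:coord}(i), and Lemma~\ref{lem:hat} applies.

For (iii), take $z'=(q,t')\in f^{-1}(v)$. If $|x_\chi-q_\chi|=1$ for some $\chi\in\Gamma$, then $\{\hat x_\chi,q_\chi\}=\{0,1\}$, contrary to Lemma~\ref{lem:coord}(ii). Since also $|t-t'|\le\frac12$, we get $d(z,z')<1$.
\end{proof}

Make a variable $p$ true at $z\in X$ iff $p\in f(z)$.

\begin{lemma}\label{lem:truth}
For all $\psi\in\Gamma$ and $z\in X$, we have $z\vDash\psi$ iff $\psi\in f(z)$.
\end{lemma}
\begin{proof}
We use induction. Variables and Boolean connectives are immediate, and the case of $\exists$ follows from (C1), since $f$ is onto. Assume the claim for $\psi$, and let $z=(x,t)$.

If $\Di\psi\in f(z)$, take $v$ with $f(z)Rv$ and $\psi\in v$. Then $\psi$ is true on $f^{-1}(v)$, so $z\vDash\Di\psi$ by Lemma~\ref{lem:label}(ii). In the same way, $\Di_1\psi\in f(z)$ implies $z\vDash\Di_1\psi$ by Lemma~\ref{lem:label}(iii).

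Conversely, if $z'\vDash\psi$, then $f(z')$ contains $\psi$ and hence $\Di\psi$, so the $\psi$-coordinate of $z'$ is $0$. Therefore $z\vDash\Di\psi$ implies $x_\psi=0$, and $z\vDash\Di_1\psi$ implies $x_\psi<1$. By Lemma~\ref{lem:label}(i), $f(z)$ contains $\Di\psi$ in the first case and $\Di_1\psi$ in the second.
\end{proof}

Some member of $W$ contains $\varphi$, and $f$ is onto. So $\varphi$ is satisfiable in $X$, which is compact and connected by Lemma~\ref{lem:K}. We have proved the main theorem of \cite{HS}, with additional information on the spaces required.

\begin{theorem}\label{thm:main}
The connected metric spaces and the connected compact metric spaces both have the $(\{1\},\Di)$-logic $\LCS$. Moreover, an $\LCS$-consistent formula with $n$ subformulas is satisfiable in a connected compact polyhedron in $\mR^{n+1}$ with the maximum metric.
\end{theorem}

The finite model property was not used, but it follows from the same coordinates.

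\begin{corollary}[\cite{HS}]
$\LCS$ has the finite model property, and hence is decidable.
\end{corollary}
\begin{proof}
Choose a finite $W_0\subseteq W$ in which every pair $(c(w),w\cap\Gamma)$, $w\in W$, is represented. On $W_0$, interpret $\Di$ by the relation $c(w)\preceq c(v)$, interpret $\Di_1$ by $d(c(w),c(v))<1$, and interpret $\exists$ universally. The first relation is a preorder, and it is connected by Lemmas~\ref{lem:graph} and~\ref{lem:coord}(i). The second is reflexive and symmetric. Going up in $\preceq$ only changes coordinates to $\frac12$, so $\Di_1\Di p\to\Di_1p$ is valid. Thus the frame validates $\LCS$.

Make $p$ true at $w$ iff $p\in w$. By induction, $w\vDash\psi$ iff $\psi\in w$ for $\psi\in\Gamma$. In the modal steps, witnesses come from (C1) and Lemma~\ref{lem:coord}. For the converse, $\psi\in v$ gives $c_\psi(v)=0$; then $c(w)\preceq c(v)$ forces $\Di\psi\in w$, and $d(c(w),c(v))<1$ forces $\Di_1\psi\in w$. Decidability follows because the logic is finitely axiomatized.
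\end{proof}

\section{Several distance modalities}\label{sec:many}

If compactness is not required, open faces can be used in place of the simplices, and the cube can be replaced with a grid.

\begin{theorem}\label{thm:many}
Suppose that $A$ is non-empty and that every finite subset of $A$ is contained in a progression $\{e,2e,\dots,Ne\}\subseteq A$. Then the $(A,\Di)$-logic of the connected metric spaces is $\Metr(A,\Di)+\Con_\Di$.
\end{theorem}

The hypothesis holds for the positive rationals, for the positive integers, and for $\{1,\dots,N\}$. It implies that $A$, and hence the language, is countable.

\begin{proof}
After rescaling, the parameters of $\varphi$ lie in $\{1,\dots,N\}\subseteq A$. For $\psi\in\Gamma$, number the formulas
\[
\Di\psi,\quad\Di_1\psi,\quad\Di\Di_1\psi,\quad\Di_2\psi,\quad\dots,\quad\Di\Di_{N-1}\psi,\quad\Di_N\psi,\quad\top
\]
by $0,\frac12,1,\dots,N-\frac12,N$. We read $\Di_0\psi$ as $\psi$. Each formula provably implies the next, by $p\to\Di p$, $\Di p\to\Di_1p$ and $\Di_1\Di_kp\to\Di_{k+1}p$. Let $c_\psi(w)$ be the number of the first one that belongs to $w$. Then $c$ is definable, and for integers $0\le k<N$,
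\begin{equation}\label{eq:grid}
c_\psi(w)\le k\iff\Di\Di_k\psi\in w,\qquad c_\psi(w)<k+1\iff\Di_{k+1}\psi\in w.
\end{equation}
For $\alpha\in\frac12\mathbb Z$, let $J(\alpha)$ be $\{\alpha\}$ if $\alpha$ is an integer, and the open interval $(\alpha-\frac12,\alpha+\frac12)$ otherwise. The \emph{box} of $w$ is $Q(w)=\prod_{\psi\in\Gamma}J(c_\psi(w))$. Boxes with different centres are disjoint. We prove two claims.

\smallskip
\noindent\textbf{(a)} \emph{If $wRv$, then $Q(w)$ is contained in the closure of $Q(v)$.}

Fix $\psi$, and put $\alpha=c_\psi(w)$, $\beta=c_\psi(v)$. Let $k$ be an integer with $0\le k<N$. By \eqref{eq:grid} and $\Di\Di p\to\Di p$, if $\beta\le k$ then $\alpha\le k$. By \eqref{eq:grid} and (C3), if $\beta\ge k+1$ then $\alpha\ge k+1$. As $\alpha,\beta\in[0,N]$, it follows that $\alpha$ lies in $[\lfloor\beta\rfloor,\lceil\beta\rceil]$. This interval then contains $J(\alpha)$, and it is the closure of $J(\beta)$.

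\smallskip
\noindent\textbf{(b)} \emph{If $wR_rv$ with $r\in\{1,\dots,N\}$, and $x\in Q(w)$, then $d(x,y)<r$ for some $y\in Q(v)$.}

With $\alpha,\beta$ as before, put $k=\lceil\alpha\rceil$. We have $\beta<k+r$. This is trivial if $k+r>N$. Otherwise $\Di\Di_k\psi\in w$, so $v$ contains $\Di_r\Di\Di_k\psi$, hence $\Di_r\Di_k\psi$, hence $\Di_{k+r}\psi$, and \eqref{eq:grid} applies. Symmetrically, $\alpha<\lceil\beta\rceil+r$.

So either $|\alpha-\beta|\le r-\frac12$, or $|\alpha-\beta|=r$ and neither number is an integer. In the first case, put $y_\psi=\beta$. In the second, $x_\psi+\beta-\alpha$ lies in the open interval $J(\beta)$, and we obtain $y_\psi$ by moving it slightly towards $x_\psi$. In both cases $|x_\psi-y_\psi|<r$.

\smallskip
Let $K$ be the union of the boxes. They are convex, so by (a) the set $Q(w)\cup Q(v)$ is connected whenever $wRv$. By Lemma~\ref{lem:graph}, $K$ is connected. For $x\in K$, let $\hat x$ be the centre of the box containing $x$. Put $P=c[W]$, and define $X=K\times I$ and $f$ as in Section~\ref{sub:label}. Then $f^{-1}(v)=Q(v)\times\tau_{c(v)}^{-1}(v)$, so $f$ is onto. The three items of Lemma~\ref{lem:label} hold with any $r\in\{1,\dots,N\}$ in place of $1$, by \eqref{eq:grid}, (a) and (b) respectively. The proof of Lemma~\ref{lem:truth} uses no other properties of $f$, so it applies to each $\Di_r$. Hence $\varphi$ is satisfiable in the connected space $X$.
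\end{proof}

\section{Concluding remarks}

The hypothesis on $A$ in Theorem~\ref{thm:many} cannot simply be dropped. For $A=\{2,3\}$, the formula $\Di\Di_2p\to\Di_3p$ is valid in all metric spaces. Now read both $\Di_2$ and $\Di_3$ on the real line as ``at distance less than $2$''. Since $2+2>3$, all axioms of $\Metr(A,\Di)+\Con_\Di$ remain valid, but the formula fails at the point $2$ when $p$ denotes $\{0\}$.

Nor can compactness be added to that theorem when $1,2\in A$. Consider
\[
\forall(\Di p_1\to\Di_1p_2)\wedge\Di\Di_1p_1\to\Di_2p_2 .
\]
This formula is valid in compact spaces, where the distance to a non-empty closed set is attained. It fails at the origin of the Hilbert space $\ell^2$ when $p_1$ denotes $\{(1+\frac1n)e_n\mid n\ge1\}$ and $p_2$ denotes $\{2e_n\mid n\ge1\}$, where $(e_n)$ is the standard basis.

Thus further axioms are needed for arbitrary sets of parameters, and for connected compact spaces with several distance modalities. We have not determined them. We have also not treated the non-strict distance modalities of \cite{WZ}.

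\end{document}
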